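# A Short Proof of the FPTAS for Audit Games with Multiple Defender Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In an audit game, a defender commits to a randomized assignment of inspection resources and to a punishment level. Blocki, Christin, Datta, Procaccia and Sinha reduced the resource restrictions to a set $C$ of linear constraints. They showed that, when $C$ has polynomial size, the defender's non-convex problem can be solved to additive error $2^{-l}$ in time polynomial in the input size and $l$. We give a short, elementary proof of this theorem under the same assumption. We round the punishment to an exponentially fine grid and then find the best grid point exactly, using binary search and linear programming. No polynomial root is approximated, the output is exactly feasible, and $C$ need not be computed in advance.

## 1 Introduction

An organization that audits its members has to decide where to send its inspectors and how hard to punish those who are caught. Audit games (Blocki et al. 2013) treat the two decisions together. The defender's problem is a linear program once the punishment is fixed, but it is non-convex when the punishment is a variable.

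Blocki et al. (2015) studied the case of several resources, each able to inspect only certain targets. Their main result (their Theorem 3) is a fully polynomial time approximation scheme (FPTAS), under the assumption that a set $C$ of constraints derived from these restrictions has polynomial size. Its running time is polynomial in the number of bits of accuracy.

Their proof has two parts. The first shows that $C$ describes the achievable inspection probabilities, through an induction on the restrictions proving that a polytope has integral vertices. The second cuts the plane into regions between hyperbolas and lists the stationary points and crossings of the boundary curves in each region. These points may be irrational. They are therefore approximated with the root finder of Schönhage (1982), and a further procedure deals with approximations that are infeasible.

**Our Contributions.** We prove the same theorem by rounding first and optimizing afterwards. The proof has three steps.

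1. A punishment can be raised without losing feasibility, by scaling the inspection probabilities down. This yields a grid, with points of polynomial bit length, that contains a nearly optimal punishment.
2. At feasible positive punishments, the defender's value is a minimum of rational functions. The best grid point is thus an endpoint or a sign change of one of a few polynomials.
3. The sign changes of a polynomial on a grid can be listed by binary search.

All computation is exact and rational, so there are no root errors to bound and no solutions to repair. One augmenting-path argument replaces the induction on the restrictions, and it also lets us generate members of $C$ as they are needed. The running time is polynomial in the input size, the number of bits of accuracy, and $|C|$. We do not remove the dependence on $|C|$.

Apart from basic facts about polytopes, we use one outside result: a rational linear program can be solved exactly, or found infeasible, in time polynomial in its encoding length (Khachiyan 1979).

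**Related Work.** The closest work is that of Blocki et al. (2013; 2015), and we know of no other proof of the theorem. We use none of their lemmas, but we take three ideas from them: the set $C$, solving a linear program at each point of a grid, and expressing all probabilities through that of the attacked target (Lemma 4). Their grid algorithm visits every grid point, so it is exponential in the number of bits of accuracy. Our Lemma 5 is a discrete counterpart of their list of stationary points and crossings.

Our other tools also have precedents. Lemma 1 is a form of the supply-demand theorem of Gale (1957), proved by the augmenting-path method of Ford and Fulkerson (1957). The rescaling in Lemma 2 is used, in a different audit model, by Das, Yu and Zhang (2026, Proposition 2). Lemma 6 is the finite-difference version of the classical recursion on derivatives (Collins and Loos 1976; see also Cucker, Koiran and Smale 1999). Adding constraints only when they are violated goes back to Dantzig, Fulkerson and Johnson (1954). Our contribution is the way these tools are combined.

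## 2 The Audit Games Model

There are targets $1,\dots,n$ and resources $1,\dots,k$. Let $F(i)$ be the set of resources permitted to inspect target $i$. For a set $M$ of targets and a vector $p$, write $F(M)=\bigcup_{i\in M}F(i)$ and $p(M)=\sum_{i\in M}p_i$.

An *allocation* is a nonnegative matrix $(p_i^j)$ with
$$p_i^j=0 \ \text{ for } j\notin F(i),\qquad \sum_i p_i^j\le 1 \ \text{ for all } j,\qquad p_i:=\sum_j p_i^j\le 1 \ \text{ for all } i .$$
Here $p_i^j$ is the probability that resource $j$ inspects target $i$. We call $p=(p_1,\dots,p_n)$ the *coverage* of the allocation, and we call a vector *implementable* if it is the coverage of some allocation. Allocations are the usual compact form of the defender's mixed strategies (Korzhyk, Conitzer and Parr 2010).

The defender also chooses a punishment $x\in[0,1]$, at cost $ax$. An attack on $i$ gives the two players expected utilities
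$$U_D^u(i)+p_i\Delta_{D,i}-ax \qquad\text{and}\qquad U_A^u(i)-p_i(x+\Delta_i).$$
The numbers $U_D^u(i)$ and $U_A^u(i)$ are the utilities of the defender and the attacker when $i$ is not inspected. The numbers $\Delta_{D,i}\ge0$ and $\Delta_i\ge0$ are the defender's gain and the attacker's loss from an inspection.

**Equilibrium.** As in Conitzer and Sandholm (2006), one solves a separate problem for each possible best response of the attacker and keeps the best solution. By symmetry it suffices to treat target $n$. Put $\Delta_D=\Delta_{D,n}$ and $\delta_i=U_A^u(i)-U_A^u(n)$. Problem $P_n$ is to maximize $\Delta_Dp_n-ax$ over allocations and $x\in[0,1]$, subject to
$$p_i(x+\Delta_i)\ \ge\ p_n(x+\Delta_n)+\delta_i\qquad\text{for all } i. \tag{1}$$
The constraint for $i=n$ holds trivially, since $\delta_n=0$.

**Inputs.** The input consists of the sets $F(i)$ and the rational numbers above, written in binary. Running times count bit operations.

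## 3 Transforming and Discretizing the Problem

We first replace allocations by constraints on the coverage, and then restrict the punishment to a grid.

### 3.1 Constraints on the Coverage

Group the targets into *classes* according to the set $F(i)$. Join two classes by an edge if their resource sets intersect. Call a set of targets *connected* if it is the union of the classes in a connected subgraph. The set $C$ consists of the constraints
$$p(M)\le |F(M)|\qquad\text{for all connected } M \text{ with } |M|>|F(M)| .$$
This is the output of the procedure CONSTRAINT_FIND of Blocki et al. (2015). (Their pseudocode misprints the right-hand side as a number of targets. We follow their text and correctness proof, where it is the number of resources.)

**Lemma 1.** *Every implementable vector satisfies $C$. Given a rational $p\in[0,1]^n$, one can find in polynomial time either an allocation with coverage $p$ or a constraint in $C$ that $p$ violates.*

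*Proof.* The coverage of $M$ comes from the resources in $F(M)$, and each contributes at most $1$. This gives the first claim.

For the second, use linear programming to find an allocation $(y_i^j)$ whose coverage $y$ satisfies $y\le p$ and has the largest possible sum. If $y=p$, we are done. Otherwise pick $i_0$ with $y_{i_0}<p_{i_0}$. Draw an arc from target $i$ to resource $j$ if $j\in F(i)$, and from $j$ to $i$ if $y_i^j>0$. Let $M$ be the set of targets reachable from $i_0$, including $i_0$. The reachable resources are then $F(M)$.

Every $j\in F(M)$ is fully used, that is, $\sum_i y_i^j=1$. Otherwise we could alternately add and subtract a small amount along a simple path from $i_0$ to $j$, raising $y_{i_0}$ and leaving the other coverages unchanged. Also, $j$ inspects only targets in $M$. Hence $|F(M)|=y(M)<p(M)$.

Consecutive targets on a path share a resource, so the union $M'$ of the classes that meet $M$ is connected. Since $F(M')=F(M)$, we have $|M'|\ge p(M')>|F(M')|$. Thus the constraint for $M'$ belongs to $C$ and is violated. ∎

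Fix a subset $C'\subseteq C$. Let $\Pi$ be the polytope of vectors $p\ge0$ that satisfy $C'$ and the bounds $p_i\le1$. Each of these $n+|C'|$ constraints has the form $p(M)\le r$ with $r\ge0$. So $\Pi$ is *downward closed*: if $p\in\Pi$ and $0\le p'\le p$, then $p'\in\Pi$.

Let $P(C')$ be the problem of maximizing $\Delta_Dp_n-ax$ over $(p,x)\in\Pi\times[0,1]$ subject to (1). By Lemma 1 it is a relaxation of $P_n$. Fixing $x$ gives a linear program, which we denote $\mathrm{LP}(x)$. In Lemmas 2–6, "feasible" refers to $P(C')$, and the input includes $C'$.

### 3.2 Rounding the Punishment

**Lemma 2.** *Let $(p,x)$ be feasible, and let $x'\in[x,1]$ be positive. Then there is a feasible $(p',x')$ with $p'_n\ge p_n\,x/x'$.*

*Proof.* Set $p'_i=p_i(x+\Delta_i)/(x'+\Delta_i)$. Both sides of (1) are unchanged, and $p'\in\Pi$ because $0\le p'\le p$. Finally, $(x+\Delta_n)/(x'+\Delta_n)\ge x/x'$. ∎

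So rounding up costs little unless $x$ is tiny. A tiny $x$ will be rounded down to $0$.

**Lemma 3.** *Let $\epsilon\le 1/2$ be a power of two. In time polynomial in the input size and $\log(1/\epsilon)$, one can compute a positive integer $N$ with the following property. For every feasible $(p,x)$ there is a feasible $(p',x')$ with*
$$x'\in\{0,\tfrac1N,\tfrac2N,\dots,1\},\qquad |x'-x|\le\epsilon,\qquad p'_n\ge p_n-\epsilon .$$

*Proof.* Consider the polytope
$$Q=\{(y,s)\in\Pi\times[0,1]\ :\ \Delta_iy_i+s\ge\Delta_ny_n+\delta_i\ \text{ for all } i\}.$$
It contains every feasible $(p,x)$, because $x(p_i-p_n)\le x$. Conversely, its points with $s=0$ are feasible.

Clear denominators in the inequalities defining $Q$, and let $G$ be the largest absolute value of a resulting coefficient. By Cramer's rule, each vertex of $Q$ has $s=0$ or $s\ge1/H$, where $H=(n+1)!\,G^{n+1}$. Take $N=H/\epsilon^2$.

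If $x\ge\epsilon/H$, round $x$ up to a grid point $x'$. Then $x'-x\le1/N\le\epsilon x$, and Lemma 2 gives $p'_n\ge p_n/(1+\epsilon)\ge p_n-\epsilon$.

If $x<\epsilon/H$, write $(p,x)$ as a convex combination of vertices of $Q$. The vertices with $s>0$ have total weight at most $Hx<\epsilon$, so they contribute at most $\epsilon$ to $p_n$. Hence some vertex with $s=0$ has $y_n\ge p_n-\epsilon$. Take that vertex as $(p',x')$. ∎

## 4 Fully Polynomial Time Approximation

The grid is too large to enumerate. In this section we find its best point directly.

*The value at a fixed punishment.* We begin with a formula for the optimum of $\mathrm{LP}(x)$.

**Lemma 4.** *One can compute in polynomial time rational functions $f_1,\dots,f_B$, with $B\le n(n+|C'|)$, such that for every $x\in(0,1]$ the feasible values of $p_n$ are exactly the numbers $q$ with $0\le q\le\min_b f_b(x)$. Each $f_b$ is a ratio of polynomials of degree at most $n$, with denominator positive for $x>0$.*

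*Proof.* Fix $x>0$ and $q\ge0$, and put
$$z_i=\frac{q(x+\Delta_n)+\delta_i}{x+\Delta_i},\qquad z_i^+=\max\{z_i,0\}.$$
Note that $z_n=q$. When $p_n=q$, condition (1) says that $p\ge z$. As $\Pi$ is downward closed, $q$ is a feasible value if and only if $z^+\in\Pi$.

Consider a constraint $p(M)\le r$ of $\Pi$. For $\theta\in\{\delta_i:i\in M\}$, let $M_\theta=\{i\in M:\delta_i\ge\theta\}$. The set $\{i\in M:z_i>0\}$ is either empty or one of the sets $M_\theta$. So $z^+(M)\le r$ if and only if $z(M_\theta)\le r$ for every $\theta$. Solved for $q$, the last inequality reads
$$q\ \le\ \frac{r-\sum_{i\in M_\theta}\delta_i/(x+\Delta_i)}{\sum_{i\in M_\theta}(x+\Delta_n)/(x+\Delta_i)} .$$
These right-hand sides are the functions $f_b$. Multiplying numerator and denominator by $\prod_{i\in M_\theta}(x+\Delta_i)$ puts them in the stated form. ∎

Suppose that $\mathrm{LP}(1)$ is feasible, and let $t_0$ be the least positive integer for which $\mathrm{LP}(t_0/N)$ is feasible. By Lemmas 2 and 4, and since $\Delta_D\ge0$, for every $t\in\{t_0,\dots,N\}$ the program $\mathrm{LP}(t/N)$ is feasible and has value
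$$g(t)=\min_b g_b(t),\qquad\text{where}\quad g_b(t)=\Delta_Df_b(t/N)-at/N .$$

*Locating the best grid point.* Call $t\in\{2,\dots,N\}$ a *sign change* of a function $h$ if exactly one of $h(t-1)$ and $h(t)$ is negative. For each ordered pair $(b,c)$, with $b=c$ allowed, define
$$h_{b,c}(t)=g_b(t)-g_c(t+1).$$

**Lemma 5.** *The smallest maximizer $t$ of $g$ on $\{t_0,\dots,N\}$ is $t_0$, or $N$, or a sign change of some $h_{b,c}$.*

*Proof.* If $t_0<t<N$, then $g(t-1)<g(t)$ and $g(t)\ge g(t+1)$. Choose $b$ and $c$ with $g_b(t-1)=g(t-1)$ and $g_c(t+1)=g(t+1)$. Since $g_b(t)$ and $g_c(t)$ are both at least $g(t)$,
$$h_{b,c}(t-1)\le g(t-1)-g(t)<0\le g(t)-g(t+1)\le h_{b,c}(t). \qquad ∎$$

Each $h_{b,c}$ is a polynomial of degree at most $2n+1$ divided by a polynomial that is positive for $t\ge1$. It has the same sign changes as its numerator, whose coefficients we may scale to integers of polynomial length.

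**Lemma 6.** *An integer polynomial $h$ of degree at most $d$ has at most $2d$ sign changes. They can be listed in time polynomial in $d$, $\log N$ and the length of the coefficients.*

*Proof.* A constant polynomial has none. Otherwise, each sign change $t$ gives a root in $[t-1,t]$, and each root lies in at most two such intervals. This proves the bound.

To list them, first recursively list the sign changes of $\tilde h(t)=h(t+1)-h(t)$, which has smaller degree. Add $1$ and $N$ to the list and sort it. If $u<v$ are consecutive entries, then $\tilde h(u),\dots,\tilde h(v-1)$ are all negative or all nonnegative. So the sequence $h(u),\dots,h(v)$ is monotone. It follows that $h$ has at most one sign change in $\{u+1,\dots,v\}$, and binary search finds it.

The recursion has at most $d$ levels. Each level makes $O(d)$ binary searches and lengthens the coefficients by $O(d)$ bits. ∎

*The algorithm.* Algorithm 1 solves $\mathrm{LP}(x)$ at the candidates we have identified.

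> **Algorithm 1:** GRID_SOLVE$(l,C')$
>
> 1. If $\mathrm{LP}(1)$ is infeasible, return "infeasible".
> 2. Let $\epsilon\le1/2$ be the largest power of two with $\epsilon(\Delta_D+|a|)\le2^{-l}$. Compute $N$ by Lemma 3.
> 3. Find $t_0$ by binary search.
> 4. Let $T$ consist of $0$, $t_0$, $N$ and the sign changes of all the $h_{b,c}$.
> 5. Solve $\mathrm{LP}(t/N)$ for each $t\in T$, and return the best feasible solution found.

**Theorem 1.** *Given an audit game and an integer $l\ge1$, one can either determine that $P_n$ is infeasible or compute a rational feasible solution of $P_n$ whose value is within $2^{-l}$ of the optimum. The time is polynomial in the input size, $l$ and $|C|$, and $C$ need not be supplied. In particular, if $|C|$ is polynomially bounded, then $P_n$ has an additive FPTAS that runs in time polynomial in the input size and $l$.*

*Proof.* We first check that Algorithm 1 solves $P(C')$ to within $2^{-l}$. By Lemma 2, feasibility of $\mathrm{LP}(x)$ is preserved when $x$ increases, which justifies Steps 1 and 3. By Lemma 5, the algorithm returns the best feasible solution whose punishment lies on the grid. By Lemma 3, its value is within $\epsilon(\Delta_D+|a|)\le2^{-l}$ of the optimum.

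The number $\log N$ is polynomial in the input size and $l$. The algorithm applies Lemma 6 $B^2$ times and solves $O(\log N+nB^2)$ linear programs of polynomial size. Its running time is therefore polynomial in the input size, $l$ and $|C'|$.

To solve $P_n$, start with $C'=\emptyset$ and run Algorithm 1. Recall that $P(C')$ is a relaxation of $P_n$. If it is infeasible, then so is $P_n$. Otherwise we obtain a point $(p,x)$ whose value is at least the optimum of $P_n$ minus $2^{-l}$, and we apply Lemma 1 to $p$. If this yields an allocation, we return it together with $x$. If it yields a violated constraint, that constraint lies in $C\setminus C'$, so we add it to $C'$ and repeat. There are at most $|C|+1$ rounds. (When $C$ is supplied, one round with $C'=C$ suffices.) ∎

**Immediate losses from punishing.** Blocki et al. (2015) also consider the objective $p_n(\Delta_D-a_1x)-ax$, for a constant $a_1$. Theorem 1 holds for this objective too, with two changes to the proof.

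First, lowering $p'_n$ preserves feasibility, so in Lemma 3 we may assume $|p'_n-p_n|\le\epsilon$. Rounding then costs at most $\epsilon(\Delta_D+2|a_1|+|a|)$, and we choose $\epsilon$ accordingly.

Second, replace $\Delta_D$ by $\Delta_D-a_1t/N$ in the definition of $g_b$. By Lemma 4, the value of $\mathrm{LP}(t/N)$ for $t\ge t_0$ is now $\max\{-at/N,\ g(t)\}$. The first term is largest at $t_0$ or $N$, and Lemma 5 applies to the second. So $T$ again contains a best grid point.

## References

Blocki, J.; Christin, N.; Datta, A.; Procaccia, A. D.; and Sinha, A. 2013. Audit games. In *Proc. IJCAI*, 41–47. arXiv:1303.0356.

Blocki, J.; Christin, N.; Datta, A.; Procaccia, A. D.; and Sinha, A. 2015. Audit games with multiple defender resources. In *Proc. AAAI*. arXiv:1409.4503.

Collins, G. E., and Loos, R. 1976. Polynomial real root isolation by differentiation. In *Proc. SYMSAC*, 15–25.

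Conitzer, V., and Sandholm, T. 2006. Computing the optimal strategy to commit to. In *Proc. ACM EC*, 82–90.

Cucker, F.; Koiran, P.; and Smale, S. 1999. A polynomial time algorithm for Diophantine equations in one variable. *Journal of Symbolic Computation* 27(1):21–29.

Dantzig, G.; Fulkerson, R.; and Johnson, S. 1954. Solution of a large-scale traveling-salesman problem. *Journal of the Operations Research Society of America* 2(4):393–410.

Das, S.; Yu, F.-Y.; and Zhang, Y. 2026. Optimally auditing adversarial agents. arXiv:2604.25085.

Ford, L. R., and Fulkerson, D. R. 1957. A simple algorithm for finding maximal network flows and an application to the Hitchcock problem. *Canadian Journal of Mathematics* 9:210–218.

Gale, D. 1957. A theorem on flows in networks. *Pacific Journal of Mathematics* 7(2):1073–1082.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20:191–194.

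Korzhyk, D.; Conitzer, V.; and Parr, R. 2010. Complexity of computing optimal Stackelberg strategies in security resource allocation games. In *Proc. AAAI*.

Schönhage, A. 1982. The fundamental theorem of algebra in terms of computational complexity. Technical report, University of Tübingen.
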